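# The limit of positive reweighting in Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting the points of a Poisson process by the volumes of their Voronoi cells gives an unbiased estimator of an integral, which converges faster than the Monte Carlo average. We determine how much can be gained by any choice of nonnegative weights.

Take $n$ points per unit volume in $\mathbf R^d$. If $\lambda<\Lambda_d$, there are unbiased nonnegative weights that multiply the Monte Carlo variance at frequency $k$ by $O(\exp(-\lambda n/|k|^d))$, at all frequencies at once. If $\lambda>\Lambda_d$, there are none. The threshold $\Lambda_d$ is the value of an extremal problem for band-limited functions, and $\Lambda_1=2\pi$. Signed weights, in contrast, can remove a whole band of frequencies.

Positivity therefore costs nothing, in order, at any finite smoothness. For analytic integrands it slows the decay of the mean squared error from $\exp(-cn^{1/d})$ to $\exp(-(c_*+o(1))n^{1/(d+1)})$, and we identify $c_*$. We also construct explicit positive weights on a pixel that are exactly unbiased and optimal for every Sobolev order.

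## 1 Monte Carlo methods and reweighting

### 1.1 Background on weighted Monte Carlo integration

The average of $n$ independent evaluations of a function has variance of order $1/n$. Much of this error comes from the uneven spacing of the samples, which is visible before the function is evaluated. One can therefore keep the samples and give them weights that depend on their geometry, an idea found already in [21].

Three properties are desirable, especially in rendering. The weights should not depend on the integrand. They should be unbiased, so that independent runs can be averaged. They should be nonnegative, so that a nonnegative radiance has a nonnegative estimate. The quality of such a scheme is described by the variance it leaves at each frequency of the integrand [18].

### 1.2 Voronoi reweighting and other schemes

Voronoi volumes were used as weights in [20] and [8]. Vandewièle, Chenavier, Delepoulle and Renaud [19] proved that, for a Poisson process of intensity $n$, they are unbiased and give variance $O(n^{-1-2\alpha/d})$ for compactly supported $\alpha$-Hölder functions, $\alpha\le1$. Leluc et al. [14] obtain the same order with signed nearest-neighbor weights, and ask whether smoother integrands allow more.

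Without a sign constraint, Krieg, Novak and Sonnleitner [13] showed that independent samples attain Bakhvalov's optimal order [2] up to any prescribed smoothness. Neumayer, Schäfer and Ullrich [17] showed that $O(m\log m)$ suitably distributed random nodes carry, with high probability, a positive rule that is exact on a given $m$-dimensional space. The probability of this event is related to Tukey depth in [9].

For stationary random measures, the suppression of low frequencies is called hyperuniformity. It is proved for Voronoi-based constructions in [11], and Lotz and Klatt [15] reach every polynomial order by choosing the positions of the points. Complete suppression of a band by a nonnegative measure forces bounded holes [6], so it is impossible on Poisson points.

These results do not say where the limit of nonnegative reweighting lies. We locate it, with the sharp constant in the exponent.

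## 2 Approximation of an integral using optimal weights

We write $\hat f(k)=\int f(x)e^{-ik\cdot x}\,dx$, and $B(x,r)$ for an open ball. Constants $c,C>0$ may change from line to line.

Let $\eta$ be a stationary simple point process in $\mathbf R^d$. A *weighting* is a measurable real function $w(x,\eta)$ of $x\in\eta$ and $\eta$, with $w(x+z,\eta+z)=w(x,\eta)$, such that $\mu=\sum_{x\in\eta}w(x,\eta)\delta_x$ satisfies
$$\mathbb E\big[|\mu|([0,1]^d)^2\big]<\infty,\qquad \mathbb E[\mu(f)]=\int f\quad\text{for all } f\in L^1 .$$
Weightings are thus unbiased by definition. Each has a spectral measure $S$, with
$$\mathbb V[\mu(f)]=(2\pi)^{-d}\int|\hat f|^2\,dS,\qquad S(B(0,\kappa))\le C\kappa^d\quad(\kappa\ge1), \tag{1}$$
where $f$ is any Schwartz function; see [15, Section 2.1].

In the rest of this section, $\eta$ is a Poisson process of intensity 1. Then $\eta_n=n^{-1/d}\eta$ has intensity $n$, and a weighting gives the estimator
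$$\mu_n(f)=\frac1n\sum_{x\in\eta}w(x,\eta)\,f(n^{-1/d}x).$$
The choice $w=1$ has variance $(2\pi)^{-d}n^{-1}\int|\hat f|^2$. Voronoi volumes give the estimator of [19].

Let $\mathcal B$ be the space of real continuous integrable functions whose Fourier transform vanishes outside the unit ball, and set
$$\Lambda_d=\inf\Big\{\operatorname{vol}\{u>0\}\ :\ u\in\mathcal B,\ \int u>0\Big\}.$$

**Theorem 1.**

*(i) For every $\lambda\in(0,\Lambda_d)$, there are a nonnegative weighting and a constant $C$ such that, for all $n>0$ and $f\in L^1\cap L^2$,*
$$\mathbb V[\mu_n(f)]\le\frac Cn\int_{\mathbf R^d}|\hat f(k)|^2\exp\Big(-\frac{\lambda n}{|k|^d}\Big)\,dk. \tag{2}$$

*(ii) For $\lambda>\Lambda_d$, no nonnegative weighting satisfies (2). Indeed, for every $\lambda>\Lambda_d$ there are $u\in\mathcal B$ and $c>0$ such that, for all $n,\kappa>0$, the function $f(x)=u(\kappa x)$ satisfies*
$$\mathbb E\Big[\Big(\sum_{x\in\eta_n}w_xf(x)-\int f\Big)^2\Big]\ge c\,\kappa^{-2d}\exp\Big(-\frac{\lambda n}{\kappa^d}\Big) \tag{3}$$
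*for arbitrary nonnegative random weights $w_x$, biased or not, for which the sum is defined.*

*(iii) If $j$ is the first positive zero of the Bessel function $J_{d/2-1}$, then $(2\pi)^d\le\Lambda_d\le\operatorname{vol}B(0,2j)$. In particular $\Lambda_1=2\pi$. In the plane, $45.5<\Lambda_2<72.7$.*

The lower bound comes from a single event: if the sample misses $\{f>0\}$, no nonnegative rule can return a positive value. This is a quantitative form of the bounded-holes argument of [6], and $\Lambda_d$ plays the role of the Tukey depth in [9].

The main assertion is (i). It says that this event is the only obstruction on the exponential scale, that one weighting handles all frequencies simultaneously, and that the Monte Carlo factor $1/n$ is kept. We are not aware of an earlier proof of (2) for any $\lambda>0$.

The threshold is caused by positivity, as the next result shows.

**Theorem 2.** *There are a signed weighting and constants $\kappa_0,C>0$ such that, for all $n>0$ and $f\in L^1\cap L^2$,*
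$$\mathbb V[\mu_n(f)]\le\frac Cn\int_{|k|\ge\kappa_0n^{1/d}}|\hat f(k)|^2\,dk .$$
*In particular, $\mu_n(f)=\int f$ almost surely if $\hat f$ is supported in $B(0,\kappa_0n^{1/d})$.*

The proofs are in Appendices A and B.

## 3 Application to integration problems

### 3.1 Smooth integrands

For $a,\beta>0$, let $\mathcal F_{a,\beta}$ be the set of $f\in L^1\cap L^2$ with $\int|\hat f|^2e^{a|k|^\beta}dk\le1$. These functions are analytic for $\beta=1$ and of Gevrey type for $\beta<1$. Let $e_n^+$ be the infimum, over all nonnegative rules on $\eta_n$, of the largest mean squared error on $\mathcal F_{a,\beta}$.

**Corollary 3.**

*(i) A weighting as in Theorem 1(i) satisfies $\mathbb V[\mu_n(f)]\le C_s\,n^{-1-2s/d}\|f\|_{H^s}^2$ for every $s\ge0$ and every $f\in L^1\cap H^s$.*

*(ii) As $n\to\infty$,*
$$e_n^+=\exp\Big(-(c_*+o(1))\,n^{\frac{\beta}{d+\beta}}\Big),\qquad c_*=(d+\beta)\Big(\frac ad\Big)^{\frac d{d+\beta}}\Big(\frac{\Lambda_d}{\beta}\Big)^{\frac\beta{d+\beta}},$$
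*whether or not the rules are required to be unbiased. Signed unbiased weights achieve $O(\exp(-cn^{\beta/d}))$.*

*Proof.* For (i), insert $e^{-\lambda t}\le C_st^{-2s/d}$ in (2).

For (ii), let $F_\lambda(n)=\min_{\kappa>0}(a\kappa^\beta+\lambda n\kappa^{-d})$. For $\lambda<\Lambda_d$, (2) bounds the error by $Cn^{-1}e^{-F_\lambda(n)}$. For $\lambda>\Lambda_d$, the function in (3) has $\int|\hat f|^2e^{a|k|^\beta}\le C\kappa^{-d}e^{a\kappa^\beta}$. Normalizing it and taking the minimizing $\kappa$ gives $e_n^+\ge c\kappa^{-d}e^{-F_\lambda(n)}$. The minimizer satisfies $\kappa^{d+\beta}=d\lambda n/(a\beta)$, and we let $\lambda\to\Lambda_d$. The last claim follows from Theorem 2. ∎

By [2], the order in (i) cannot be improved by any randomized method, even one that chooses its own samples. For analytic functions on the line, (ii) reads $e_n^+=\exp\big(-(1+o(1))\sqrt{8\pi an}\big)$.

### 3.2 Other point processes

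The authors of [19] suggest replacing the Poisson process by a determinantal one. At the level of the integrated spectrum, the best nonnegative weights are again governed by holes.

**Proposition 4.** *Let $\eta$ be a stationary simple point process whose counts in bounded sets have all moments. Suppose that $-\log\mathbb P(\eta\cap B(0,r)=\emptyset)\asymp r^\gamma$ as $r\to\infty$, with $\gamma>0$. Then:*

*(i) some nonnegative weighting has $S(B(0,\kappa))\le C\exp(-c\kappa^{-\gamma})$ for all $\kappa\le1$;*

*(ii) every nonnegative weighting has $S(B(0,\kappa))\ge c\exp(-C\kappa^{-\gamma})$ for all $\kappa\le1$.*

The Ginibre process has $\gamma=4$ [10, Chapter 7], whereas the planar Poisson process has $\gamma=2$. The proof is in Appendix A.6.

### 3.3 An explicit estimator for a pixel

In rendering, the integrand lives on $W=[0,1)^d$ and does not vanish at the boundary, so its extension by zero is not smooth. The method of [19] adds auxiliary points outside $W$, because clipping the Voronoi cells creates a bias. The following estimator needs no auxiliary points and has no bias.

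Let $X_1,\dots,X_n$, $n\ge2$, be independent and uniform in $W$. Split them by index into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. We use integers $0=K_1<K_2<\cdots$, which depend only on $d$ and are fixed in Appendix C.

1. **Cells.** Starting from $W$, split a dyadic cube whenever each of its $2^d$ children contains points of both halves. The final cubes are the *cells*. For $a=1,2$, let $\nu_a$ be the measure that shares the volume of each cell equally among its points from half $a$.
2. **Blocks.** Let $J$ be the largest $j$ such that all cells have side at most $2^{-K_j}$. For $j\le J$, the *$j$-blocks* are the maximal cubes among the $K_j$-th ancestors of the cells.
3. **Corrections.** Put $E^{(1)}=\nu_2$. For $j=2,\dots,J$, put $E^{(j)}=E^{(j-1)}+P_j\nu_1$. Here $P_j$ is a polynomial of degree less than $j$ on each $j$-block, chosen so that $E^{(j)}$ integrates all such piecewise polynomials exactly.
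4. **Symmetrization.** Let $E_W$ be the average of $E^{(J)}$ and the rule obtained by exchanging the halves.

**Theorem 5.** *The rule $E_W$ is well defined, and:*

*(i) its weights are positive and sum to 1;*

*(ii) $\mathbb E[E_W(f)]=\int_Wf$ for all $f\in L^1(W)$;*

*(iii) $\mathbb V[E_W(f)]\le C_{s,d}\,n^{-1-2s/d}\|f\|^2_{H^s(W)}$ for all $s\ge0$ and $f\in H^s(W)$.*

Local polynomial control variates are a known route to this order for a fixed $s$; see [5, 13]. Krieg and Novak [12] obtain an unbiased rule of optimal order for all $s>d/2$ on a randomized lattice. Here the nodes are independent, and the same positive weights serve every $s$. The proof is in Appendix C.

## 4 Discussion and perspectives

The weights of Theorems 1 and 2 are obtained by duality and depend on the whole configuration. They describe what is possible, but we give no algorithm for them. The weights of Theorem 5 are explicit, but we have neither optimized their constants nor tested them in a renderer.

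We do not know $\Lambda_d$ in closed form for $d\ge2$. In particular, it is open whether the ball in Theorem 1(iii) is extremal. We also leave the endpoint $\lambda=\Lambda_d$ undecided. For the Ginibre process, the sharp constant and a pointwise bound like (2) remain to be found, since our passage from integrated to pointwise bounds uses Poisson thinning.

## A Proof of Theorem 1 and Proposition 4

We prove (iii) and (ii) first. For (i), we turn the definition of $\Lambda_d$ into a one-sided sampling inequality with a strict margin. We apply it at a random, slowly varying scale, and the margin absorbs the errors caused by the change of scale. Duality then produces weights, and an averaging step makes their spectral bound pointwise.

Write $\varphi_r(x)=r^{-d}\varphi(x/r)$. Fix a real Schwartz function $\psi$ such that $\hat\psi$ is compactly supported and equals 1 near the closed unit ball. Fix also $\Theta\in\mathcal B$ with $\Theta(x)\ge(1+|x|)^{-d-1}$. A large multiple of the convolution of $(1+|x|)^{-d-1}$ with a nonzero nonnegative element of $\mathcal B$ will do. Whenever $u=\psi*u$, we have
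$$|u(y)|+|\nabla u(y)|\le C_0\,(\Theta*|u|)(x)\qquad\text{for }|x-y|\le1. \tag{4}$$

### A.1 Assertions (iii) and (ii)

We use a construction of Yudin [22]. The first Dirichlet eigenvalue of $B(0,1/2)$ is $(2j)^2$. So for $\rho>2j$ there is a real even $\varphi\in C_c^\infty(B(0,1/2))$ with $\int|\nabla\varphi|^2<\rho^2\int\varphi^2$. By Plancherel's formula, the Schwartz function $v(x)=(\rho^2-|x|^2)\hat\varphi(x)^2$ satisfies
$$v\in\mathcal B,\qquad\int v>0,\qquad v\le0\ \text{ outside }B(0,\rho). \tag{5}$$
This gives the upper bound in (iii).

Now let $\Gamma$ be a lattice whose dual $\{k:k\cdot\Gamma\subset2\pi\mathbf Z\}$ has no nonzero vector of length less than 1. If $u\in\mathcal B$ and $\int u>0$, the $\Gamma$-periodization of $u$ equals a positive constant almost everywhere. Hence $\{u>0\}$ meets almost every coset of $\Gamma$, and its volume is at least the covolume of $\Gamma$. The lattice $2\pi\mathbf Z^d$ gives $(2\pi)^d$, and the hexagonal lattice gives $\Lambda_2\ge8\pi^2/\sqrt3$. Since $j=\pi/2$ for $d=1$ and $j=2.4048\ldots$ for $d=2$, (iii) follows. The case $d=1$ is the analogue on the line of Babenko's theorem for trigonometric polynomials [1].

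For (ii), take $u\in\mathcal B$ with $\int u>0$ and $\operatorname{vol}\{u>0\}\le\lambda$. With probability at least $e^{-\lambda n/\kappa^d}$, the process $\eta_n$ misses $\{f>0\}$. The estimate is then nonpositive, whereas $\int f=\kappa^{-d}\int u$. This proves (3). If (2) held with an exponent $\lambda'>\lambda$, the same error would be at most $Cn^{-1}\kappa^{-d}e^{-\lambda'n/\kappa^d}$, which is impossible for large $n$.

### A.2 A one-sided sampling inequality

Fix $\lambda\in(0,\Lambda_d)$.

**Lemma 6.** *There is $c_0\in(0,1)$ such that every $u\in\mathcal B$ with $\operatorname{vol}\{u>0\}\le\lambda$ satisfies $\int u\le-c_0\int|u|$.*

*Proof.* Otherwise there are such functions $u_i$, $i\ge2$, with $\int|u_i|=1$ and $\int u_i\ge-1/i$. Then $\int u_i^+\ge1/4$, so after a translation $u_i(0)\ge1/(4\lambda)$.

By (4), the $u_i$ and their gradients are uniformly bounded, so a subsequence converges locally uniformly. Its limit $u$ is bounded and band-limited, hence real analytic, and $u(0)>0$. The zero set of $u$ is therefore null. With $v$ as in (5), we can choose $t>0$ such that
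$$A=\{x\in B(0,\rho):|u(x)|\le2t\|v\|_\infty\}$$
has volume less than $\Lambda_d-\lambda$.

For large $i$ in the subsequence, $\{u_i+tv>0\}\subset\{u_i>0\}\cup A$, and this set has volume less than $\Lambda_d$. The definition of $\Lambda_d$ gives $\int u_i\le-t\int v$, a contradiction. ∎

**Lemma 7.** *There are $c_1,\delta\in(0,1)$ and $C_1$ with the following property. Let $L\ge1$, and let $Z$ be a finite set with $\operatorname{vol}\{x\in B(0,L):\operatorname{dist}(x,Z)>\delta\}\le\lambda$. Then, for all $u\in\mathcal B$,*
$$\int u+c_1\int|u|\le C_1\sum_{z\in Z}u^+(z)+C_1\int_{|x|>L-1}|u| .$$

*Proof.* Tile $\mathbf R^d$ by cubes of diameter $\delta$. In each cube that meets $\{|x|\ge L\}$, pick a point where $|u|$ is at most its average over the cube. Add these points to $Z$ to obtain $Z'$. Then
$$\sigma:=\sum_{z\in Z'}u^+(z)\le\sum_{z\in Z}u^+(z)+C_\delta\int_{|x|>L-1}|u|,$$
and every $x$ outside a set of volume at most $\lambda$ lies within distance $\delta$ of $Z'$. Define
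$$\tilde u=u-C_0\delta\,\Theta*|u|-2^{d+1}\sum_{z\in Z'}u^+(z)\,\Theta(\cdot-z)\in\mathcal B.$$
If $z\in Z'$ and $|x-z|\le\delta$, then (4) gives $u(x)\le u^+(z)+C_0\delta\,(\Theta*|u|)(x)$. Also $\Theta(x-z)\ge2^{-d-1}$, so $\tilde u(x)\le0$. Thus Lemma 6 applies to $\tilde u$, and
$$\int u+c_0\int|u|\le2\|u-\tilde u\|_1\le2\|\Theta\|_1\big(C_0\delta\|u\|_1+2^{d+1}\sigma\big).$$
Take $c_1=c_0/2$, and $\delta$ so small that $2\|\Theta\|_1C_0\delta\le c_1$. ∎

### A.3 From inequalities to weights

In this subsection and the next, $\eta$ is any stationary simple point process whose counts in bounded sets have all moments. Put $U=[0,1]^d$. We use the following consequences of stationarity, valid for nonnegative or integrable kernels with $K(z,x,\eta)=K(z+y,x+y,\eta+y)$:
$$\mathbb E\int K(0,x)\,dx=\mathbb E\int K(z,0)\,dz,\qquad\mathbb E\sum_{x\in\eta}K(0,x)=\mathbb E\sum_{x\in\eta\cap U}\int K(z,x)\,dz. \tag{6}$$

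A *field* is a real random function $g(x)=G(\eta-x)$ with $\|g\|^2:=\mathbb E[g(0)^2]<\infty$. For $\kappa\le1$, let $\mathcal G_\kappa$ be the space of fields for which the Fourier transform of $x\mapsto\mathbb E[g(0)g(x)]$ is supported in $\{|k|\le\kappa\}$. It contains the constants.

A field in $\mathcal G_\kappa$ equals $\psi_{1/\kappa}*g$, and we always use this version. It is almost surely an entire function with polynomial growth on $\mathbf R^d$. By (4) and a covering by unit balls,
$$\mathbb E\Big[\sup_{B(0,t)}g^2\Big]\le Ct^d\|g\|^2\qquad(t\ge1,\ g\in\mathcal G_1). \tag{7}$$
For a translation-invariant function $M(x)=M(x,\eta)$, write $\langle M,g\rangle=\mathbb E\sum_{x\in\eta\cap U}M(x)g(x)$.

The Hahn–Banach theorem is a classical source of positive quadrature rules [16]. Applying it to fields makes the resulting weights measurable, translation invariant and unbiased.

**Lemma 8.** *Let $M\ge0$ be translation invariant, with $\mathbb E[(\sum_{x\in\eta\cap U}M(x))^2]<\infty$. Let $\kappa_1\le1$, and let $q$ be a seminorm on $\mathcal G_{\kappa_1}$ with $q(1)=0$. Suppose that*
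$$\mathbb E[g(0)]\le\langle M,g^+\rangle+q(g)\qquad\text{for all }g\in\mathcal G_{\kappa_1}. \tag{8}$$
*Then there is a weighting with $0\le w\le M$ such that, for all $\kappa\le\kappa_1$,*
$$S(B(0,\kappa))\le(2\pi)^dq_\kappa^2,\qquad q_\kappa:=\sup\{q(g):g\in\mathcal G_\kappa,\ \|g\|\le1\}.$$
*If (8) holds with $|g|$ in place of $g^+$, the same conclusion holds with $|w|\le M$.*

*Proof.* Define a finite measure on configurations by $\pi(A)=\mathbb E\sum_{x\in\eta\cap U}M(x)\mathbf 1\{\eta-x\in A\}$. By (7), $g(0)\in L^1(\pi)$ for every $g\in\mathcal G_{\kappa_1}$.

On $L^1(\pi)\times\mathcal G_{\kappa_1}$, consider the sublinear functional $(F,h)\mapsto\int F^+d\pi+q(h)$. By (8), it dominates the linear functional $(g(0),g)\mapsto\mathbb E[g(0)]$ on the subspace of such pairs. Let $\ell$ be a dominated linear extension. Then $|\ell(0,h)|\le q(h)$, and $\ell(F,0)=\int\theta F\,d\pi$ for some measurable $\theta$ with $0\le\theta\le1$. In the signed case we use $\int|F|\,d\pi$ and get $|\theta|\le1$. With $w(x,\eta)=\theta(\eta-x)M(x,\eta)$, we obtain
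$$|\langle w,g\rangle-\mathbb E[g(0)]|\le q(g)\qquad(g\in\mathcal G_{\kappa_1}).$$
Taking $g=1$ shows that $\mu$ has intensity 1, so $w$ is a weighting.

Let $\varphi$ be a real even Schwartz function such that $0\le\hat\varphi\le1=\hat\varphi(0)$ and $\hat\varphi$ is supported in $B(0,\kappa)$. Put $\xi=\varphi*\mu-1$ and $g=\varphi*\xi\in\mathcal G_\kappa$. Both fields are centered, and $\|g\|\le\|\xi\|$. By (6),
$$\langle w,g\rangle=\mathbb E[\xi(0)\mu(\varphi)]=\|\xi\|^2 .$$
Hence $\|\xi\|^2\le q(g)\le q_\kappa\|\xi\|$. By (1), this means $\int\hat\varphi^2\,dS\le(2\pi)^dq_\kappa^2$. Let $\hat\varphi$ increase to the indicator of $B(0,\kappa)$. ∎

### A.4 All scales at once

Keep $\lambda,c_1,\delta,C_1$ from Lemma 7. For an integer $r\ge1$, call a point $z$ *$r$-bad* if
$$\operatorname{vol}\{x\in B(z,r^2):\operatorname{dist}(x,\eta)>\delta r\}>\lambda r^d .$$

**Proposition 9.** *Suppose that, for some $b,\gamma>0$ and all integers $r\ge1$,*
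$$\mathbb P\big(B(0,r^2)\text{ contains an }r\text{-bad point}\big)\le Ce^{-br^\gamma}. \tag{9}$$
*Then, for every $b'\in(0,b)$, some nonnegative weighting has $S(B(0,\kappa))\le Ce^{-b'\kappa^{-\gamma}}$ for all $\kappa\le1$.*

*Proof.* Choose $b_1<b$ and $\varepsilon\in(0,1/2)$ with $b_1(1-2\varepsilon)^\gamma>b'$. Fix two real even Schwartz functions:

- a probability density $\Phi$, with $\hat\Phi$ supported in $B(0,\varepsilon)$;
- a function $\chi$ with $0\le\hat\chi\le1$, such that $\hat\chi$ is supported in $B(0,1-\varepsilon)$ and equals 1 for $|k|\le1-2\varepsilon$.

Put $\Psi_r(x)=\Phi_r(x)\mathbf 1\{|x|>r(r-1)\}$.

**Step 1: a slowly varying scale.** We regularize the smallest usable scale, in the spirit of the minimal radius of [7]. For a large integer $r_*$, set
$$R(z)=\max\Big(r_*,\ \sup\big\{\lceil r+1-|z-y|^{1/2}\rceil:\ r\ge1,\ y\text{ is }r\text{-bad}\big\}\Big).$$
If $R(0)\ge i>r_*$, there is an $r$-bad point $y$ with $r>i-2+|y|^{1/2}$. This forces $r\ge i-1$ and $|y|<r^2$. So (9) gives
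$$\mathbb P(R(0)\ge i)\le C\sum_{r\ge i-1}e^{-br^\gamma}\qquad(i>r_*). \tag{10}$$
Since the square root is subadditive, almost surely $R$ is finite everywhere and
$$|R(z)-R(y)|\le1+|z-y|^{1/2}. \tag{11}$$
Moreover, $z$ is not $R(z)$-bad. Otherwise the choice $y=z$, $r=R(z)$ would give $R(z)\ge R(z)+1$.

**Step 2: an approximate partition of unity.** Put
$$m=\int\Phi_{R(z)}(z)\,dz,\qquad\tilde m=\int\Psi_{R(z)}(z)\,dz .$$
We claim that $m\to1$ and $\tilde m\to0$ as $r_*\to\infty$, uniformly over all functions $R\ge r_*$ that satisfy (11).

Substitute $z=R(0)t$, and let $a(t)=R(R(0)t)/R(0)$. Then
$$m=\int a(t)^{-d}\,\Phi\big(t/a(t)\big)\,dt,\qquad|a(t)-1|\le r_*^{-1/2}(1+|t|^{1/2}).$$
The integrand is at most $Ca(t)(a(t)+|t|)^{-d-1}$. For $r_*\ge16$, this is bounded by $C$ on $|t|\le1$ and by $C|t|^{-d-1/2}$ on $|t|\ge1$. The integral $\tilde m$ has the same integrand, restricted to a subset of $\{|t|>a(t)(r_*-1)\}$. Dominated convergence, along any sequence of admissible functions $R$ with $r_*\to\infty$, proves the claim.

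We fix $r_*$ so that, almost surely,
$$|m-1|\le c_1/4,\qquad C_1\tilde m\le c_1/4. \tag{12}$$

**Step 3: the local inequality.** Let $g\in\mathcal G_1$, $h_r=\chi_r*g$ and $\Delta_r=g-h_r\in\mathcal G_1$. Write $Y_r=\eta\cap B(0,2r^2)$.

The function $u(x)=\Phi(x)h_r(rx)$ belongs to $\mathcal B$ almost surely. On the event $\{R(0)=r\}$ the origin is not $r$-bad, so Lemma 7 applies to $u$ with $L=r$ and $Z=Y_r/r$. Changing variables and substituting $h_r=g-\Delta_r$, we get
$$\int\Phi_rg+c_1\int\Phi_r|g|-C_1\int\Psi_r|g|\le C_2\sum_{x\in Y_r}g^+(x)+D_r, \tag{13}$$
where $C_2=C_1\|\Phi\|_\infty$ and
$$D_r=(2+C_1)\int\Phi_r|\Delta_r|+C_2\,\#Y_r\sup_{B(0,2r^2)}|\Delta_r| .$$

**Step 4: expectations.** Take $r=R(0)$ in (13). By (6) and (12), the expectation of the left side is
$$\mathbb E\big[m\,g(0)+(c_1m-C_1\tilde m)|g(0)|\big]\ge\mathbb E[g(0)].$$
Indeed, $c_1m-C_1\tilde m\ge c_1/2\ge|m-1|$. This is where the margin of Lemma 7 is used.

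By (6) again, the first term on the right has expectation $\langle M,g^+\rangle$, with
$$M(x)=C_2\operatorname{vol}\{z:|x-z|<2R(z)^2\}.$$
Minkowski's inequality and (10) give
$$\Big\|\sup_{x\in U}M(x)\Big\|_{L^4}\le C_2\int\mathbb P\big(2R(0)^2>|z|-\sqrt d\big)^{1/4}dz<\infty .$$
So $M$ satisfies the moment condition of Lemma 8.

Finally, the Cauchy–Schwarz inequality and (7) give
$$\mathbb E\big[\mathbf 1_{R(0)=r}D_r\big]\le Cr^d\,\big\|\mathbf 1_{R(0)=r}(1+\#Y_r)\big\|_{L^2}\,\|\Delta_r\|\le Ce^{-b_1r^\gamma/2}\|\Delta_r\| .$$
The last step uses (10) and Hölder's inequality, since $b_1<b$ and each moment of $\#Y_r$ grows polynomially in $r$. We have proved (8) on $\mathcal G_1$, with
$$q(g)=C\sum_{r\ge r_*}e^{-b_1r^\gamma/2}\,\|g-\chi_r*g\| .$$
Clearly $q(1)=0$. If $g\in\mathcal G_\kappa$, the terms with $r\le(1-2\varepsilon)/\kappa$ vanish, and the remaining norms are at most $\|g\|$. Hence $q_\kappa^2\le Ce^{-b'\kappa^{-\gamma}}$, and Lemma 8 completes the proof. ∎

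### A.5 Assertion (i)

Now let $\eta$ be Poisson with intensity 1. We first check (9). Tile space by cubes of diameter $\delta r$, and let $N$ be the least number of them whose total volume exceeds $\lambda r^d$. This number does not depend on $r$.

A point at distance more than $\delta r$ from $\eta$ lies in an empty cube. So if $B(0,r^2)$ contains an $r$-bad point, at least $N$ of the at most $Cr^d$ cubes that meet $B(0,2r^2)$ are empty. This has probability at most $(Cr^d)^Ne^{-\lambda r^d}$. Thus (9) holds with $\gamma=d$ and any $b<\lambda$.

Since $\lambda<\Lambda_d$ was arbitrary, for each $b'\in(0,\Lambda_d)$ we have a nonnegative weighting with
$$S(B(0,\kappa))\le Ce^{-b'\kappa^{-d}}\qquad(\kappa\le1). \tag{14}$$

It remains to convert this into a bound on a spectral density. Random dilations serve a similar purpose for lattice rules in [12]. We cannot move the nodes, but thinning a Poisson process has the same effect as dilating it.

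**Lemma 10.** *Let a weighting of the Poisson process have spectral measure $S$, with $S(\{0\})=0$, and let $\varepsilon>0$. There is another weighting, nonnegative if the first one is, whose measure $\bar\mu$ satisfies*
$$\mathbb V[\bar\mu(f)]\le C_\varepsilon\int|\hat f(\zeta)|^2\,\frac{S\big(B(0,(1+\varepsilon)|\zeta|)\big)}{|\zeta|^d}\,d\zeta$$
*for all Schwartz functions $f$.*

*Proof.* Let $T$ be uniform on $[1,1+\varepsilon]$ and let $O$ be a uniform orthogonal matrix, with $T,O,\eta$ independent. Keep each point of $\eta$ independently with probability $T^{-d}$, and apply $(TO)^{-1}$ to the points kept. Given $(T,O)$, the resulting process $\eta'$ is Poisson with intensity 1. The measure
$$\mu'(f)=T^d\sum_{y\in\eta'}w(y,\eta')f(TOy)$$
is carried by $\eta$. Given $(T,O)$, the variable $\mu'(f)$ has mean $\int f$ and variance $(2\pi)^{-d}\int|\hat f(Ok/T)|^2S(dk)$.

For $k\ne0$, the vector $\zeta=Ok/T$ has a density bounded by $C_\varepsilon|\zeta|^{-d}\mathbf 1\{|k|<(1+\varepsilon)|\zeta|\}$. Fubini's theorem gives the stated bound for $\mu'$. Set $\bar\mu=\mathbb E[\mu'\mid\eta]$. Its weights are translation invariant and unbiased, and conditioning does not increase second moments. ∎

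Given $\lambda\in(0,\Lambda_d)$, choose $b'<\Lambda_d$ and $\varepsilon>0$ with $b'(1+\varepsilon)^{-d}>\lambda$. By (14) and (1), the ratio in Lemma 10 is at most $Ce^{-\lambda/|\zeta|^d}$ for all $\zeta\neq0$. This proves (2) for $n=1$ and Schwartz $f$.

Approximation in $L^1\cap L^2$ and Fatou's lemma extend it to all $f\in L^1\cap L^2$, because $\mathbb E|\bar\mu(f)|\le C\|f\|_1$. Applying it to $n^{-1}f(n^{-1/d}\,\cdot)$, whose Fourier transform is $\hat f(n^{1/d}\,\cdot)$, gives (2) for every $n$. Theorem 1 is proved. ∎

### A.6 Proof of Proposition 4

Fix any $\lambda\in(0,\Lambda_d)$. As above, an $r$-bad point in $B(0,r^2)$ forces one of at most $Cr^d$ cubes of diameter $\delta r$ to be empty. So (9) holds for some $b>0$, and Proposition 9 gives (i).

For (ii), take $f=v(\kappa\,\cdot)$ with $v$ as in (5). The argument of A.1 and (1) give
$$c\,\kappa^{-2d}\,\mathbb P\big(\eta\cap B(0,\rho/\kappa)=\emptyset\big)\le\mathbb V[\mu(f)]\le C\kappa^{-2d}S(B(0,\kappa)),$$
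and (ii) follows. ∎

## B Proof of Theorem 2

We use two classical results.

- **Remez inequality [4].** If $D$ is a ball, $E\subset D$ has positive volume, and $P$ is a polynomial of degree at most $p$, then $\sup_D|P|\le(4d\operatorname{vol}D/\operatorname{vol}E)^p\sup_E|P|$.
- **The $\varepsilon$-net theorem [3].** Consider a class of sets of Vapnik–Chervonenkis dimension at most $V$. If $m\ge CV$, then $m$ independent points meet every set in the class of probability greater than $1/2$, except on an event of probability at most $2e^{-cm}$. The constants are absolute.

Put $H=9d$. By the first result, $|P|\ge H^{-p}\sup_D|P|$ on more than half of $D$. The sets $\{|P|\ge t\}=\{P^2-t^2\ge0\}$ form a class of dimension at most $(2p+1)^d$.

Let $D_p=B(0,Ap)$, with $A$ large. The second result and a Poisson tail bound show that, for each $p\ge1$, the property
$$\sup_{D_p}|P|\le H^p\max_{\eta\cap D_p}|P|\quad\text{for all }P\text{ of degree at most }p \tag{15}$$
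fails with probability at most $3e^{-c(Ap)^d}$, where $c$ depends only on $d$. Let $N(z)$ be the least $p\ge1$ for which $\eta-z$ satisfies (15). Fix $A$ so large that $\mathbb E[H^{5N(0)}]<\infty$.

Let $g\in\mathcal G_\kappa$. Iterating the identity $\partial_ig=\partial_i\psi_{1/\kappa}*g$ gives $\mathbb E|\partial^\alpha g(0)|\le(C\kappa)^{|\alpha|}\,\mathbb E|g(0)|$. On $D_p$, the difference between $g$ and its Taylor polynomial of degree $p$ at the origin is at most
$$\rho_p=\sum_{|\alpha|>p}\frac{(Ap)^{|\alpha|}}{\alpha!}|\partial^\alpha g(0)| .$$
Since $\sum_{|\alpha|=i}1/\alpha!=d^i/i!$ and $p^i/i!\le e^i$ for $i>p$,
$$\mathbb E\rho_p\le\mathbb E|g(0)|\sum_{i>p}(CdeA\kappa)^i .$$
We can thus fix $\kappa$, depending only on $d$, such that $\sum_{p\ge1}H^p\,\mathbb E\rho_p\le\frac12\mathbb E|g(0)|$.

Applying (15) to the Taylor polynomial of degree $N(0)$ yields
$$|g(0)|\le H^{N(0)}\sum_{x\in\eta\cap D_{N(0)}}|g(x)|+\sum_{p\ge1}H^p\rho_p .$$
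Taking expectations and using (6), we obtain $\mathbb E|g(0)|\le\langle M,|g|\rangle$, with
$$M(x)=2\int H^{N(z)}\mathbf 1\{|x-z|<AN(z)\}\,dz .$$
Since $\mathbb E[H^{4N(0)}\mathbf 1_{N(0)>t}]\le CH^{-t}$, Minkowski's inequality shows that $\sup_UM\in L^4$.

The signed case of Lemma 8, with $q=0$, now gives a weighting with $S(B(0,\kappa))=0$. Apply Lemma 10 with $\varepsilon=1$ and use (1). Approximation and scaling as in A.5 give Theorem 2, with $\kappa_0=\kappa/2$. ∎

## C Proof of Theorem 5

Write $\ell(D)$ for the side of a cube $D$ and $|D|$ for its volume. Let $Q(x)$ be the cell and $D_j(x)$ the $j$-block containing $x$. The $1$-blocks are the cells. For $i<j\le J$, each $j$-block $D$ is a union of $i$-blocks of side at most $2^{K_i-K_j}\ell(D)$.

**Step 1: conditional uniformity.** Let $\mathcal A$ be the $\sigma$-field generated by the first half, the partition into cells, and the cell of each point of the second half. We claim that, given $\mathcal A$, the groups of second-half points in different cells are independent, and that each such point is uniform in its cell.

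Fix a possible partition, the first half, and an allocation of the second half to the cubes of that partition. The second-half points are then independent and uniform in their cubes, and the splitting of all strict ancestors of these cubes is decided. It remains to condition, separately in each cube, on the event that it is not split. This event is either certain, or says that some child contains no second-half point. It depends only on which children contain the points, and it is invariant under permutations of the children. The claim follows.

Put $e=\nu_2-\mathrm{Leb}$. For an $\mathcal A$-measurable function $g$, the claim and Jensen's inequality within each cell give
$$\mathbb E[e(g)\mid\mathcal A]=0,\qquad\mathbb E[e(g)^2\mid\mathcal A]\le\int_W|Q(x)|\,g(x)^2\,dx. \tag{16}$$
By symmetry, the conditional mean of $\nu_1$ given the partition is Lebesgue measure.

**Step 2: sizes of blocks.** A given dyadic cube of side $h$ fails the splitting test with probability at most $Ce^{-cnh^d}$. If $\ell(D_j(x))=2^{K_j}h$, then one of $2^{dK_j}$ specified cubes of side $h$ is a cell. If $J<j$, some cube of side greater than $2^{-K_j}$ is a cell. Summing over dyadic $h$ gives, for $t>0$,
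$$\mathbb E\big[\mathbf 1_{J\ge j}\,\ell(D_j(x))^t\big]\le C_t\,2^{(t+d)K_j}n^{-t/d},\qquad\mathbb P(J<j)\le C_je^{-c_jn}. \tag{17}$$

**Step 3: choice of the $K_j$.** In this step, constants $C_j$ depend only on $j$ and $d$. Let $D$ be a $j$-block and $P$ a polynomial of degree less than $j$. The measure $\nu_1$ gives each cell its volume, so equivalence of norms on polynomials yields
$$\Big|\int_DP^2\,d\nu_1-\int_DP^2\Big|\le C_j2^{-K_j}\int_DP^2 .$$
For $j\ge2$ we take $K_j$ large enough to make the factor on the right at most $1/2$. For $j=1$ the left side is zero.

The $L^2(\nu_1)$-orthogonal projection $\Pi_j$ onto piecewise polynomials of degree less than $j$ on the $j$-blocks is then well defined, and so is $P_j$. From $\int_D(\Pi_jg)^2d\nu_1=\int_Dg\,\Pi_jg\,d\nu_1$ and equivalence of norms,
$$\sup_D|\Pi_jg|\le\frac{C_j}{|D|}\int_D|g|\,d\nu_1. \tag{18}$$

Set $A_0=I$, $A_j=A_{j-1}(I-\Pi_j)$ and $T_j=A_{j-1}\Pi_j$, so that $A_j=I-\sum_{i\le j}T_i$. These operators act separately on each $j$-block. There, $A_j$ annihilates polynomials of degree less than $j$, and $T_j$ annihilates those of degree less than $j-1$.

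Let $j\ge2$ and $P=\Pi_jg$. On each $(j-1)$-block in $D$, Taylor's formula approximates $P$ by a polynomial of degree less than $j-1$, with error at most $C_j2^{(j-1)(K_{j-1}-K_j)}\sup_D|P|$. The operator $A_{j-1}$ annihilates this polynomial, and by (18) it has norm at most $C_j$ for the supremum norm. Choosing $K_j$ large in terms of $j$, $d$ and $K_{j-1}$, we obtain
$$\sup_D|T_jg|\le\frac{\tau_j}{|D|}\int_D|g|\,d\nu_1,\qquad\tau_j=2^{-j-1}\,2^{-(j-1)K_j/2}. \tag{19}$$
For $j=1$, the same inequality holds with $\tau_1=1$. Consequently,
$$\|T_jg\|_{L^2(D)}\le\tau_j\|g\|_{L^2(D,\nu_1)},\qquad\|A_jg\|_{L^2(D)}\le\|g\|_{L^2(D)}+2\|g\|_{L^2(D,\nu_1)}. \tag{20}$$

**Step 4: positivity and absence of bias.** The definition of $P_j$ gives
$$\int P_jf\,d\nu_1=\int P_j\,\Pi_jf\,d\nu_1=-(E^{(j-1)}-\mathrm{Leb})(\Pi_jf).$$
Since $e(\Pi_1f)=0$, induction on $j$ yields
$$E^{(j)}(f)-\int_Wf=e(A_jf),\qquad\int P_jf\,d\nu_1=-e(T_jf). \tag{21}$$
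By (19), $|e(T_jf)|\le2\tau_j\int|f|\,d\nu_1$. So $|P_j|\le2\tau_j$ at the first-half points, and $\sum_{j\ge2}|P_j|\le1/2$ there. The same holds with the halves exchanged. The weight that $E_W$ gives to a point of half $a$ is therefore at least one quarter of its $\nu_a$-mass.

As $A_J1=0$, the weights sum to 1. This proves (i). As $A_Jf$ is $\mathcal A$-measurable, (16) and (21) prove (ii).

**Step 5: variance.** Write $[g]^2=\mathbb E\int_W|Q(x)|g(x)^2dx$. By (16), (21) and symmetry, it suffices to bound $[A_Jf]$. Let $s\ge0$ be an integer and $m=s+1$. Then
$$A_Jf=\mathbf 1_{J<m}A_Jf+\mathbf 1_{J\ge m}A_mf-\sum_{j>m}\mathbf 1_{J\ge j}T_jf .$$
For each cube $D$, the Bramble–Hilbert lemma provides a polynomial $p_D$ of degree less than $s$ (zero if $s=0$) with
$$\|f-p_D\|_{L^2(D)}\le C_s\,\ell(D)^s\,\|\nabla^sf\|_{L^2(D)} .$$
For $j>m$, we have $T_jf=T_j(f-p_D)$ on each $j$-block $D$. Apply (20), average $\nu_1$ given the partition, and use $|Q(x)|\le|D_j(x)|$ and (17). This gives
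$$[\mathbf 1_{J\ge j}T_jf]^2\le C_s\tau_j^2\int_W|\nabla^sf(x)|^2\,\mathbb E\big[\mathbf 1_{J\ge j}\ell(D_j(x))^{d+2s}\big]dx\le C_s\tau_j^2\,2^{2(s+d)K_j}\,n^{-1-2s/d}\|f\|_{H^s}^2 .$$
By the definition of $\tau_j$, the series $\sum_j\tau_j2^{(s+d)K_j}$ converges for every $s$.

The same argument on the $m$-blocks gives $[\mathbf 1_{J\ge m}A_mf]^2\le C_sn^{-1-2s/d}\|f\|^2_{H^s}$. Finally, (20) and (17) give
$$[\mathbf 1_{J<m}A_Jf]^2\le10\,\mathbb P(J<m)\,\|f\|_{L^2}^2\le C_se^{-c_sn}\|f\|_{L^2}^2 .$$
The triangle inequality proves (iii) for integer $s$. The map $f\mapsto E_W(f)-\int_Wf$ is linear and does not depend on $s$, so interpolation between integer orders proves (iii) for all real $s\ge0$. ∎
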